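# On the Order of Weak Sharp Efficiency under Almost Every Tilt in Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the unconstrained minimization of $m$ finite convex functions of $n$ variables, all perturbed by the same linear function, and ask which order of weak sharp efficiency holds for almost every perturbation. The critical order is $\min\{m,n\}+1$ if $m\le 3$ or $n\le 4$, is infinite if $m\ge5$ and $n\ge6$, and equals $8$ in the remaining cases. For arbitrary convex objectives and almost every perturbation, every larger order holds at all weakly efficient points. For suitable convex objectives with Lipschitz gradients, and for a set of perturbations of positive measure, all smaller orders fail at some weakly efficient point. Our method does not decide whether a finite critical order is itself attained. The approach is a Sard-type estimate for the convex hull of the subdifferentials.

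**Keywords** Weak sharp efficient point · Multiobjective optimization problem · Hölder metric subregularity · Convex hull map · Tilt perturbation · Sard theorem

**Mathematics Subject Classification** 49J53 · 49K40 · 90C29 · 90C31

## 1 Introduction

A multiobjective optimization problem usually has a continuum of weakly efficient points, so error estimates must refer to this whole set. A suitable growth condition is weak sharp efficiency, introduced by Bednarczuk [1] (see also [2]) after the weak sharp minima of Burke and Ferris [3]. It requires some objective to increase at least like a power $\beta$ of the distance to the solution set.

For convex $F=(f_1,\dots,f_m)$ on $\mathbb R^n$, Bianchi, Kassay and Pini [4] derived the order $\beta=2$ from the metric subregularity of the convex hull map $H_F$ of the gradients at the value $0$. They verified this property when one gradient is continuous and metrically regular, and the others are Lipschitz and strongly monotone. The other values of $H_F$ also have a meaning: $H_F^{-1}(v)$ is the weakly efficient set of the problem in which $\langle v,\cdot\rangle$ is subtracted from every objective (see [5]). This suggests a question of Sard type. *If only convexity is assumed, how much of the conclusion of [4] survives for almost every $v$?*

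For one objective all of it survives, by the differentiability theorem of Alexandrov and Mignot [6,7]; see [8] for another generic property of this kind. For semi-algebraic objectives, Ioffe's Sard theorem [9] gives metric regularity of $H_F$ at almost every value, and hence the order two again. Stronger generic properties of semi-algebraic problems are proved in [10], explicit orders for polynomial vector problems in [11], and Baire genericity of well-posedness for convex vector problems in [12]. The classical Sard theorem applies to $(x,\lambda)\mapsto\sum_i\lambda_i\nabla f_i(x)$ when the objectives are of class $\mathcal C^{m+1}$. We know of no earlier result giving an order for almost every tilt of several arbitrary convex objectives.

We show that the answer is governed by the number

$$
\beta^*=\beta^*(m,n):=\begin{cases}\min\{m,n\}+1,& \text{if } m\le3 \text{ or } n\le4,\\ 8,&\text{if }\min\{m-1,n-2\}=3,\\ +\infty,&\text{if } m\ge5\text{ and }n\ge6.\end{cases}
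$$

For finite convex objectives on $\mathbb R^n$ and almost every $v$, all weakly efficient points are weak sharp of every order $\beta>\beta^*$, with a constant that is uniform on bounded sets (Theorem 4.1). No order $\beta<\beta^*$ has this property, even pointwise and for objectives with Lipschitz gradients (Theorem 4.2). Thus, for $n\ge6$ and $m=1,2,3,4,5,\dots$, the critical orders are

$$2,\quad 3,\quad 4,\quad 8,\quad +\infty,\ \dots$$

The critical exponent for the Hölder subregularity of $H_F$ is $\beta^*-1$.

The positive result rests on a dichotomy. Where the objectives can be improved simultaneously in essentially one direction, the bad values of $H_F$ lie near two Lipschitz graphs. Where there are two such directions, an auxiliary convex function is almost affine on a triangle, and this cannot happen often. To count these places we use Minty's parametrization [13], in the manner of [14]. Counting the flat parts of a convex surface goes back to Ewald, Larman and Rogers [15], and quantitative Sard theorems to Yomdin [16]. The counterexamples use a finite version of the constructions of Whitney [17] and Kaufman [18].

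Section 2 contains the notation and two lemmata. Section 3 establishes the subregularity of the convex hull map at almost every value. In Sect. 4 we pass to weak sharp efficiency and prove that the orders are optimal.

## 2 Preliminaries and Notations

Norms are Euclidean, $\mathbb B(x,\rho)$ is a closed ball, $|A|$ is the Lebesgue outer measure of $A$, and $d(x,\emptyset)=+\infty$. Throughout, $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ are convex, and

$$\mu:=\min\{m,n\},\qquad k:=\min\{m-1,n-2\}.$$

The three cases in the definition of $\beta^*$ are $k\le2$, $k=3$ and $k\ge4$. Put

$$H_F(x):=\operatorname{conv}\bigcup_{i=1}^m\partial f_i(x),\qquad \varphi_v(x,y):=\max_i\big(f_i(y)-f_i(x)\big)-\langle v,y-x\rangle .$$

Then $\varphi_v(x,z)\le\varphi_v(x,y)+\varphi_v(y,z)$. For every nonempty index set $I$ and all constants $c_i$, the subdifferential formula for a maximum gives

$$\partial\Big(\max_{i\in I}(f_i-c_i)-\langle v,\cdot\rangle\Big)(y)\subset H_F(y)-v. \tag{1}$$

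Let $W(v)$ be the set of weakly efficient points of $F_v:=(f_i-\langle v,\cdot\rangle)_{i=1}^m$, that is, of the points $x$ with $\varphi_v(x,\cdot)\ge0$. This set is closed. Since the subdifferential of $\varphi_v(x,\cdot)$ at $x$ is $H_F(x)-v$, we have $W(v)=H_F^{-1}(v)$.

Given $\bar x\in W(v)$, we say that:

(i) $H_F$ is *subregular with exponent* $\nu>0$ at $(\bar x,v)$ if, for some $\kappa>0$ and all $x$ near $\bar x$,
$$d(x,W(v))^\nu\le\kappa\, d(v,H_F(x)); \tag{2}$$

(ii) $\bar x$ is a *local weak sharp efficient point of order* $\beta>0$, written $\bar x\in\mathrm{LWSE}^\beta_{F_v}$, if, for some $\alpha>0$ and all $x$ near $\bar x$,
$$\varphi_v(\bar x,x)\ge\alpha\, d(x,W(v))^\beta. \tag{3}$$

Up to the value of $\alpha$, (ii) is the notion used in [4]; see Proposition 4.2 there. The first lemma is the Hölder form of [4, Proposition 4.3].

**Lemma 2.1** *Let $\bar x\in W(v)$ and $\delta:=d(x,W(v))>0$. If (2) holds at every point of $\mathbb B(x,\delta/2)$, then*
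$$\varphi_v(\bar x,x)\ge-\inf_y\varphi_v(x,y)\ge\frac{\delta^{\nu+1}}{2^{\nu+2}\kappa}.$$
*In particular, subregularity with exponent $\nu$ at $(\bar x,v)$ implies $\bar x\in \mathrm{LWSE}^{\nu+1}_{F_v}$.*

*Proof* The first inequality follows from $0\le\varphi_v(\bar x,y)\le\varphi_v(\bar x,x)+\varphi_v(x,y)$. Put $\varepsilon=(\delta/2)^\nu/(2\kappa)$, so that $d(v,H_F(\cdot))\ge2\varepsilon$ on the ball. By (1), a minimizer $y$ of $\varphi_v(x,\cdot)+\varepsilon\|\cdot-x\|$ over the ball cannot be an interior point. The minimum is at most $0$, so $\varphi_v(x,y)\le-\varepsilon\delta/2$. □

Recall Minty's theorem [13] for a convex function $\Psi:\mathbb R^N\to\mathbb R$: every $p\in\mathbb R^N$ is uniquely written as $p=z+z^*$ with $z^*\in\partial\Psi(z)$, and both $z$ and $z^*$ are $1$-Lipschitz functions of $p$. The next lemma says that a flat triangle occupies a large part of the graph of $\partial\Psi$.

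**Lemma 2.2** *Let $n\ge2$, $j\ge0$ and $0<\ell\le t\le1$. On $\mathbb R^n\times\mathbb R^j$ put*
$$S=\operatorname{diag}\big(tI_n,\sqrt{t\ell}\,I_j\big),\qquad S_*=t\ell S^{-1}=\operatorname{diag}\big(\ell I_n,\sqrt{t\ell}\,I_j\big).$$
*Let $\Psi:\mathbb R^{n+j}\to\mathbb R$ be convex, let $z^*\in\partial\Psi(z)$, and set*
$$\Phi(a):=\frac{\Psi(z+Sa)-\Psi(z)-\langle z^*,Sa\rangle}{t\ell}.$$
*Let $\Pi$ be the orthogonal projection onto a two-dimensional subspace $L$ of $\mathbb R^n\times\{0\}$. Suppose that $\|a_i\|\le A$ and $\Phi(a_i)\le A$ for $i=1,2$, and that the triangle with vertices $0,\Pi a_1,\Pi a_2$ contains a disc of radius $1/25$. Then, for a constant $C=C(A,n,j)$, the compact set*
$$M:=\{z'+z'^*:\ z'^*\in\partial\Psi(z'),\ \|S^{-1}(z'-z)\|\le C,\ \|S_*^{-1}(z'^*-z^*)\|\le C\}$$
*satisfies $|M|\ge C^{-1}t^2\ell^{n-2}(t\ell)^{j/2}$.*

*Proof* Let $\Delta$ be the disc of radius $1/50$ concentric with the given one. For $\theta\in L^\perp$ with $\|\theta\|\le1$, define
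$$\chi(a):=\min_{b\in L^\perp}\Big(\Phi(a+b)+\tfrac12\|b-\theta\|^2\Big),\qquad a\in L.$$
This function is convex and nonnegative. It is bounded in terms of $A$ at the three vertices, and hence on the triangle. Therefore, for $a\in\Delta$, the minimizer $b$ and any $a^*\in\partial\chi(a)$ are bounded in terms of $A$. Moreover, $a^*+\theta-b\in\partial\Phi(a+b)$. Thus
$$z'=z+S(a+b),\qquad z'^*=z^*+S_*(a^*+\theta-b)$$
is one of the pairs in the definition of $M$, if $C$ is large enough.

The matrices $S$ and $S_*$ commute with $\Pi$. Hence the affine map
$$\Lambda(z',z'^*):=\Pi(z'-z)+(I-\Pi)\big(z'^*-z^*+S_*S^{-1}(z'-z)\big)$$
takes the value $ta+S_*\theta$ at this pair. As $a$ and $\theta$ vary, these values fill a set whose measure is a constant times $t^2\ell^{n-2}(t\ell)^{j/2}$. Since $\|S_*S^{-1}\|\le1$, Minty's theorem shows that $\Lambda$ is a $2$-Lipschitz function of $z'+z'^*$ on the graph of $\partial\Psi$. The estimate follows. □

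## 3 Subregularity of the Convex Hull Map at Almost Every Value

Fix $R\ge1$. In this section $C$ denotes constants depending only on $F$ and $R$. For $0<h\le t\le1$ we shall estimate the measure of
$$E(t,h):=\{v:\ d(v,H_F(x))\le h\ \text{ and }\ W(v)\cap\mathbb B(x,2t)=\emptyset\ \text{ for some }x\in\mathbb B(0,R)\}.$$

We first treat convex combinations whose weights are known up to a factor. A *frame* consists of $q+1\le\mu$ of the objectives, renamed $f_0,\dots,f_q$, and of positive weights $\omega_0,\dots,\omega_q$ with sum $1$, of which $\omega_0$ is the largest. Given a frame, define $G=(G_1,\dots,G_q)$ and weights $\lambda_i(\sigma)$ by
$$G_i:=\frac{\omega_i}{4m}(f_i-f_0),\qquad g_\sigma:=\sum_{i=0}^q\omega_if_i+\langle\sigma,G\rangle=\sum_{i=0}^q\lambda_i(\sigma)f_i .$$
Explicitly, $\lambda_i(\sigma)=\omega_i(1+\sigma_i/(4m))$ for $i\ge1$, and the weights have sum $1$. For $\sigma\in[-2,2]^q$ we have $\omega_i/2\le\lambda_i(\sigma)\le2\omega_i$ for all $i$.

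A *datum* is a triple $\zeta=(x,\xi,\sigma)$ with $\|x\|\le R$, $\xi_i\in\partial f_i(x)$ for $i=0,\dots,q$, and $\sigma\in[-1,1]^q$. We associate with it
$$w(\sigma'):=\sum_i\lambda_i(\sigma')\xi_i,\qquad w:=w(\sigma),\qquad \Gamma_i:=\frac{\omega_i}{4m}(\xi_i-\xi_0),$$
and the nonnegative convex functions
$$d_i(y):=f_i(y)-f_i(x)-\langle\xi_i,y-x\rangle,\qquad D_\zeta:=\sum_i\omega_id_i .$$
For $\sigma'\in[-2,2]^q$ and all $y$, the definitions give
$$\tfrac12D_\zeta(y)\le g_{\sigma'}(y)-g_{\sigma'}(x)-\langle w(\sigma'),y-x\rangle\le2D_\zeta(y), \tag{4}$$
$$|G_i(y)-G_i(x)-\langle\Gamma_i,y-x\rangle|\le D_\zeta(y). \tag{5}$$
Let $\tilde\zeta$ be a second datum and $\tilde\sigma'\in[-2,2]^q$. Adding the lower bounds (4) for the two data, we obtain
$$\tfrac12D_\zeta(\tilde x)\le\langle w(\sigma')-\tilde w(\tilde\sigma'),x-\tilde x\rangle-\langle\sigma'-\tilde\sigma',G(x)-G(\tilde x)\rangle. \tag{6}$$

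Let $0<\ell\le t$. A set $K$ of data is an *$\ell$-cluster* if, for all $\zeta,\tilde\zeta\in K$ and all $i$,
$$\|x-\tilde x\|\le\frac t{100},\qquad\|w-\tilde w\|\le\ell,\qquad|G_i(x)-G_i(\tilde x)|\le\sqrt{t\ell},\qquad D_\zeta(\tilde x)\le t\ell .$$
A datum is a *witness* for $v$ if $\|v-w\|\le h$ and $W(v)\cap\mathbb B(x,2t)=\emptyset$. We denote by $E_K$ the set of all $v$ with a witness in $K$. The frame is fixed in the next three lemmata, but the constants do not depend on it.

**Lemma 3.1** *The set of all data is covered by at most $Ct^{-n-q}$ $t$-clusters.*

*Proof* The points $p=(x+w,\sigma-G(x))$ lie in a ball of $\mathbb R^{n+q}$ of radius $C$. By (6),
$$\|p-\tilde p\|^2\ge\|x-\tilde x\|^2+\|w-\tilde w\|^2+\|G(x)-G(\tilde x)\|^2+D_\zeta(\tilde x).$$
Hence the data for which $p$ lies in a given cube of diameter $t/100$ form a $t$-cluster. □

We now formulate the dichotomy. Let $U(\zeta,\ell)$ be the set of unit vectors $u$ for which there is $y\in\mathbb B(x+tu,t/100)$ with
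$$D_\zeta(y)\le13t\ell,\qquad|G_i(y)-G_i(x)|\le13\sqrt{t\ell},\qquad|\langle\Gamma_i,u\rangle|\le13\ell\qquad(1\le i\le q). \tag{7}$$
The datum $\zeta$ is *$\ell$-thin* if $U(\zeta,\ell)\subset\mathbb B(e,1/4)\cup\mathbb B(-e,1/4)$ for some unit vector $e$. Otherwise it is *$\ell$-thick*. For $n=1$ all data are thin.

**Lemma 3.2** *Let $h\le\ell\le t$. If an $\ell$-cluster $K$ contains an $\ell$-thin datum, then $|E_K|\le Ch\ell^{n-1}$.*

*Proof* Let $\zeta=(x,\xi,\sigma)$ be the thin datum, with direction $e$. Let $X$ be the convex hull of the base points $\tilde x$ of the data in $K$. By convexity and (5), every $x'\in X$ satisfies
$$\|x'-x\|\le t/100,\qquad D_\zeta(x')\le t\ell,\qquad|\langle\Gamma_i,x'-x\rangle|\le2\sqrt{t\ell}. \tag{8}$$

Take $v\in E_K$ and $x'\in X$. Then $\|v-w\|\le2\ell$, and $\mathbb B(x',t)$ does not meet $W(v)$. By (1), all minimizers over this ball of
$$y\mapsto\max_{0\le i\le q}\big(f_i(y)-f_i(x')\big)-\langle v,y-x'\rangle$$
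lie on its boundary. They form a convex set, so there is exactly one. Write it as $y=x'+tu$. By uniqueness and compactness, the unit vector $u=u(v,x')$ depends continuously on $x'$. The minimum is at most $0$, so
$$f_i(x'+tu)-f_i(x')\le t\langle v,u\rangle\qquad(0\le i\le q). \tag{9}$$

We claim that $u\in U(\zeta,\ell)$. Inequality (9) can be written as
$$d_i(y)+t\langle\xi_i-v,u\rangle\le d_i(x'). \tag{10}$$
Summing with the weights $\lambda_i=\lambda_i(\sigma)$ gives $\frac12D_\zeta(y)\le2D_\zeta(x')+t\|v-w\|$. Hence $D_\zeta(y)\le8t\ell$.

Next, put $c_i=\lambda_i\langle\xi_i-v,u\rangle$. By (10), the positive parts of the $c_i$ have sum at most $2\ell$. Also $|\sum_ic_i|\le\|w-v\|\le2\ell$. Thus $\sum_i|c_i|\le6\ell$. Since $\omega_i\le2\lambda_i$ and $\omega_i\le2\lambda_0$, we get
$$|\langle\Gamma_i,u\rangle|\le\frac{|c_i|+|c_0|}{2m}\le3\ell .$$
Finally, (5) and (8) give $|G_i(y)-G_i(x)|\le8t\ell+3t\ell+2\sqrt{t\ell}\le13\sqrt{t\ell}$. This proves the claim.

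The set $X$ is connected, so for each $v$ the map $u(v,\cdot)$ stays in one of the two balls $\mathbb B(\pm e,1/4)$. This divides $E_K$ into two parts. Take $v_1,v_2$ in the part corresponding to $e$; the other part is treated in the same way. Let $\zeta_1\in K$ be a witness for $v_1$, with base point $x_1$ and value $w_1$, and put $u=u(v_2,x_1)$. By (9) and the subgradient inequalities at $x_1$, we have $\langle w_1-v_2,u\rangle\le0$. Hence $\langle v_1-v_2,u\rangle\le h$. Using $\|u-e\|\le1/4$, and then exchanging $v_1$ and $v_2$, we obtain
$$|\langle v_1-v_2,e\rangle|\le h+\tfrac14\|v_1-v_2\|.$$
This inequality extends to the closure of the part. The closure therefore meets each line parallel to $e$ in a set of diameter at most $2h$. It is contained in $\mathbb B(w,2\ell)$, and Fubini's theorem completes the proof. □

**Lemma 3.3** *Let $n\ge2$ and $0<\ell\le t$. The set of $\ell$-thick data is covered by at most $Ct^{-2}\ell^{2-n}(t\ell)^{-k/2}$ $(\ell/4)$-clusters.*

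*Proof* For each thick datum $\zeta$, choose $u_1,u_2\in U(\zeta,\ell)$ with $\|u_1\pm u_2\|>1/4$, and corresponding points $y_1,y_2$ as in (7). The parallelogram spanned by $u_1,u_2$ has area greater than $0.24$. Let $L$ be their linear span. By (7), each $\Gamma_i$ is within $C\ell$ of $L^\perp$.

*Step 1: at most $n-2$ weights need to vary.* If $q\le n-2$, put $J=\{1,\dots,q\}$ and $\sigma'=\sigma$. Otherwise $q=n-1$, and the projections of $\Gamma_1,\dots,\Gamma_q$ onto $L^\perp$ are linearly dependent. Hence there are $b\in\mathbb R^q$ and an index $i_*$ such that
$$b_{i_*}=1=\max_i|b_i|,\qquad\Big\|\sum_ib_i\Gamma_i\Big\|\le C\ell. \tag{11}$$
In this case put $J=\{1,\dots,q\}\setminus\{i_*\}$ and $\sigma'=\sigma-\sigma_{i_*}b$.

In both cases $J$ has $j\le k$ elements, $\sigma'\in[-2,2]^q$ vanishes outside $J$, and $w':=w(\sigma')$ satisfies $\|w'-w\|\le C\ell$. There are at most $n$ possible sets $J$, so we may consider only the data with a fixed $J$.

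*Step 2: each thick datum gives a flat triangle.* Let $G_J=(G_i)_{i\in J}$. Extending vectors $\tau\in\mathbb R^J$ by zero, define the convex function
$$\Psi(y,r):=\max_{\tau\in[-2,2]^J}\big(g_\tau(y)+\langle\tau,r\rangle\big),\qquad(y,r)\in\mathbb R^n\times\mathbb R^J.$$
It depends only on the frame and on $J$. Associate with $\zeta$ the points $z=(x,-G_J(x))$ and $z^*=(w',\sigma'_J)$. Choosing $\tau=\sigma'$, we find
$$\Psi(y,r)-\Psi(z)-\langle z^*,(y,r)-z\rangle\ge g_{\sigma'}(y)-g_{\sigma'}(x)-\langle w',y-x\rangle ,$$
with equality if $r=-G_J(y)$. By (4), it follows that $z^*\in\partial\Psi(z)$.

In the notation of Lemma 2.2, put $a_i=S^{-1}\big((y_i,-G_J(y_i))-z\big)$ for $i=1,2$. By (4) and (7),
$$\|a_i\|\le C,\qquad\Phi(a_i)\le26,\qquad\|\Pi a_i-(u_i,0)\|\le1/100 .$$
The triangle with vertices $0,\Pi a_1,\Pi a_2$ has area at least $0.1$ and perimeter at most $4.04$, so its inradius exceeds $1/25$. Lemma 2.2 gives a set $M_\zeta$ with
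$$|M_\zeta|\ge C^{-1}t^2\ell^{n-2}(t\ell)^{k/2},$$
where we used $j\le k$ and $t\ell\le1$. All the sets $M_\zeta$ lie in $\mathbb B(0,C)$.

*Step 3: counting.* Partition $\mathbb R^{2(n+j)}$ by a grid of cubes of diameter $1/100$, and sort the data by the cube containing $(S^{-1}z,S_*^{-1}z^*)$. Choose one datum from each occupied cube. A point of $\mathbb R^{n+j}$ has only one Minty decomposition, so it belongs to $M_\zeta$ for at most $C$ of the chosen data. Hence at most $Ct^{-2}\ell^{2-n}(t\ell)^{-k/2}$ cubes are occupied.

Let $\zeta,\tilde\zeta$ correspond to the same cube. Then $\|x-\tilde x\|\le t/100$ and $\|w-\tilde w\|\le C\ell$. Since $\sigma'$ and $\tilde\sigma'$ vanish outside $J$, (6) gives $D_\zeta(\tilde x)\le t\ell/4$. Moreover, $\|G_J(x)-G_J(\tilde x)\|\le\sqrt{t\ell}$. If $q=n-1$, then (5) and (11) give $|\langle b,G(x)-G(\tilde x)\rangle|\le Ct\ell$, which controls the remaining component $G_{i_*}$. Thus $\|G(x)-G(\tilde x)\|\le C\sqrt{t\ell}$ in all cases. Subdividing according to the values of $w$ and $G(x)$, we split the data of one cube into at most $C$ $(\ell/4)$-clusters. □

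We can now prove the Sard-type estimate.

**Theorem 3.1** *For $0<h\le t\le1$,*
$$|E(t,h)|\le C\log^m(2/h)\cdot\begin{cases}h\,t^{-\mu},&\text{if }k\le2,\\ h\,t^{-5}+h^{1/2}t^{-7/2},&\text{if }k=3.\end{cases}$$

*Proof* First fix a frame. Put $\ell_j=4^{-j}t$, and let $N$ be the largest integer with $\ell_N\ge h$. Let $\mathcal K_0$ be the covering of Lemma 3.1. For $1\le j\le N$, let $\mathcal K_j$ be the covering of the $\ell_{j-1}$-thick data by $\ell_j$-clusters given by Lemma 3.3; it is empty if $n=1$.

Given a datum, let $j\le N$ be the first index for which it is $\ell_j$-thin, or $j=N$ if there is none. The datum belongs to some $K\in\mathcal K_j$, and
$$|E_K|\le Ch\ell_j^{n-1}.$$
This follows from Lemma 3.2 if the datum is $\ell_j$-thin. If $j=N$, it holds because $E_K$ lies in a ball of radius $2\ell_N<8h$. Therefore the set of all $v$ with a witness in this frame has outer measure at most
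$$Cht^{-q-1}+C\sum_{j=1}^Nh\,t^{-k-1}(\ell_j/t)^{1-k/2}. \tag{12}$$
Here $q+1\le\mu$, $k+1\le\mu$ and $N\le C\log(2/h)$. If $k\le2$, each term is at most $Cht^{-\mu}$. If $k=3$, then $\mu\le5$, and each term of the sum is at most $Ch^{1/2}t^{-7/2}$.

It remains to reduce to finitely many frames. Let $v\in E(t,h)$, with corresponding point $x$. Since $v\notin H_F(x)$, the point of $H_F(x)$ nearest to $v$ lies in a supporting hyperplane. By Carathéodory's theorem in this hyperplane, it equals $\sum_i\lambda_i\xi_i$, with $\xi_i\in\partial f_i(x)$ and at most $\mu$ nonzero weights. Select a largest weight, and transfer to it all other weights smaller than $h$. The new combination is within $C_0h$ of $v$, where $C_0\ge1$ depends only on $F$ and $R$.

Sort the weight vectors so obtained by their support, by the index of the selected weight, and by the integer parts of $\log\lambda_i/\log(1+\frac1{4m})$ for the other indices of the support. There are at most $C\log^{m-1}(2/h)$ groups. Choose one vector $\omega$ in each group as a frame. Every vector of the group is then of the form $\lambda(\sigma)$ with $\sigma\in[-1,1]^q$.

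If $C_0h\le t$, the theorem follows by applying (12), with $C_0h$ in place of $h$, to each of these frames. If $C_0h>t$, it is trivial, because $E(t,h)\subset\mathbb B(0,C)$. □

**Theorem 3.2** *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, with $m\le4$ or $n\le5$. For almost every $v\in\mathbb R^n$ the following holds. For all $\nu>\beta^*-1$ and $R\ge1$, there is $\kappa>0$ such that*
$$\min\{1,d(x,W(v))\}^\nu\le\kappa\,d(v,H_F(x)),\qquad\forall x\in\mathbb B(0,R).$$
*In particular, $H_F$ is subregular with exponent $\nu$ at $(\bar x,v)$ for every $\bar x\in W(v)$.*

*Proof* It suffices to treat rational $\nu$ and integer $R$, one pair at a time. Put $t_j=2^{-j}$. We have $\nu>\mu$ if $k\le2$, and $\nu>7$ if $k=3$. Hence Theorem 3.1 gives $\sum_j|E(t_j,t_j^\nu)|<\infty$. By the Borel–Cantelli lemma, for almost every $v$ there is $j_0$ such that $v\notin E(t_j,t_j^\nu)$ for all $j\ge j_0$.

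Let $\|x\|\le R$ and $\delta:=\min\{1,d(x,W(v))\}>0$. Take the least $j\ge j_0$ with $2t_j<\delta$. Then $t_j\ge2^{-j_0-2}\delta$ and $d(v,H_F(x))>t_j^\nu$, which is the assertion. □

*Remark 3.1* For the same $v$, if $W(v)\neq\emptyset$, the solution map is Hölder calm on bounded sets: every $x\in W(v')\cap\mathbb B(0,R)$ satisfies $d(x,W(v))\le\kappa'\|v'-v\|^{1/\nu}$, with $\kappa'$ independent of $x$ and $v'$.

## 4 Application: Weak Sharp Efficiency and Optimality of the Orders

**Theorem 4.1** *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, with $m\le4$ or $n\le5$. For almost every $v$ such that $W(v)\ne\emptyset$, the following holds. For all $\beta>\beta^*$ and $R\ge1$, there is $\alpha>0$ such that*
$$\varphi_v(\bar x,x)\ge-\inf_y\varphi_v(x,y)\ge\alpha\,d(x,W(v))^\beta,\qquad\forall\bar x\in W(v),\ \forall x\in\mathbb B(0,R).$$
*In particular, $\mathrm{LWSE}^\beta_{F_v}=W(v)$.*

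*Proof* The balls $\mathbb B(x,d(x,W(v))/2)$ with $\|x\|\le R$ lie in one larger ball, on which $d(\cdot,W(v))$ is bounded. By Theorem 3.2, inequality (2) holds there with $\nu=\beta-1$. Apply Lemma 2.1. □

The second inequality says that every $\varepsilon$-weakly efficient point of $F_v$ in $\mathbb B(0,R)$ is within $(\varepsilon/\alpha)^{1/\beta}$ of $W(v)$.

We turn to optimality. From now on we write $x=(y,z)\in\mathbb R^p\times\mathbb R^r$, where $(p,r,\beta_0)$ is one of the triples
$$(p,1,p+2)\ \text{ with }p\ge1,\qquad(3,2,8),\qquad(4,2,+\infty). \tag{13}$$
The building block is a convex function whose partial gradient in $z$ has a null range, but a range so spread out that a few translates of it come close to every point.

**Lemma 4.1** *Let $2<\beta<\beta_0$, $\tau=(\beta-2)/p$ and $\eta>0$. There are a convex function $\pi:\mathbb R^{p+r}\to\mathbb R$ and a finite set $T\subset\mathbb R^r$, of cardinality $\#T\ge1/\eta$, such that:*

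(i) *$|\pi(x)|\le2\|x\|$ for all $x$, the function $\pi$ is differentiable at every point of $\mathbb B(0,1)$, and $\nabla_z\pi(\mathbb B(0,1))$ is a null set;*

(ii) *every point of $\mathbb R^r$ is within $\eta(\#T)^{-\tau}$ of $\mathbb Z^r+T+\nabla_z\pi(\mathbb B(0,1/2))$.*

*Proof* If $r=1$, then $\tau<1$. Take $\pi=0$ and $T=\{0,1/N,\dots,(N-1)/N\}$ with $N$ large.

Let $r=2$. Choose positive integers $M$ and $A$ such that, with $P=4M^2$,
$$A^2\le M^p,\qquad A\text{ divides }P,\qquad P/A\ge4,\qquad(P/A)^{2\tau}<P. \tag{14}$$
For $p=3$ we have $\tau<2$, and $M=N^2$, $A=N^3$ will do for large $N$. For $p=4$, take $A=M^2$ with $M$ large.

Divide $Q=[-1/4,1/4]^p$ into $M^p$ equal cubes, and label $A^2$ of them by the digits $a\in\{0,\dots,A-1\}^2$. Let $Q_a$ be the cube concentric with the one labelled $a$, with half its side. Let $\vartheta_a:Q_a\to Q$ be the homothety of ratio $2M$. Choose a smooth function $b_a$ with values in $[0,1]$, supported in the interior of the cube labelled $a$ and equal to $1$ near $Q_a$. Define $\gamma_j:Q\to[0,1]^2$ by
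$$\gamma_1=\frac1P\sum_ab_a\,a,\qquad\gamma_{j+1}=\begin{cases}P^{-1}(a+\gamma_j\circ\vartheta_a)&\text{on }Q_a,\\ \gamma_1&\text{outside }\bigcup_aQ_a.\end{cases}$$
By induction, $\gamma_j$ is smooth and vanishes near $\partial Q$. Its range is contained in a finite union of segments, and it contains all sums $\sum_{i=1}^ja_iP^{-i}$ of digits. Since $P=(2M)^2$, we also have $\sup\|D^2\gamma_j\|\le\sup\|D^2\gamma_1\|$.

Fix an integer $N_0\ge2$, independent of $j$, such that $\gamma:=\gamma_j/N_0$ satisfies $\|D^2\gamma\|\le1/2$. Put
$$\pi(y,z):=\max_{s\in Q}\Big(\langle s,y\rangle+\langle\gamma(s),z\rangle-\tfrac12\|s\|^2\Big).$$
This function is convex, and $|\pi(x)|\le2\|x\|$. For $\|z\|<2$ the expression is strictly concave in $s$. The maximizer $s$ is then unique, and $\nabla\pi(y,z)=(s,\gamma(s))$. For $y\in Q$ and $z=0$ it is $s=y$. Since $Q\subset\mathbb B(0,1/2)$, we conclude that
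$$\nabla_z\pi(\mathbb B(0,1))=\nabla_z\pi(\mathbb B(0,1/2))=\gamma(Q).$$
This proves (i).

Let $T_j$ be the set of sums $\sum_{i=1}^je_iP^{-i}$ with $e_i\in\{0,A,2A,\dots,P-A\}^2$, and let $T=N_0^{-1}(T_j+\{0,\dots,N_0-1\}^2)$. Expansion in base $P$ shows that
$$\mathbb Z^2+T+\gamma(Q)\supset N_0^{-1}P^{-j}\mathbb Z^2 .$$
Moreover, $\#T=N_0^2(P/A)^{2j}$. By (14), $\#T\to\infty$ and $P^{-j}(\#T)^\tau\to0$ as $j\to\infty$. A large $j$ gives (ii). □

To make the failure occur at a single efficient point, we insert these blocks at infinitely many scales by a category argument. Let $\mathcal X$ be the complete metric space of convex functions $\phi$ on $\mathbb R^{p+r}$ such that $\phi-\frac12\|\cdot\|^2$ is bounded, with the uniform distance. If $|\phi-\frac12\|\cdot\|^2|\le B$, the subgradient inequality between $x$ and $\xi$ gives
$$\|\xi-x\|\le2\sqrt B,\qquad\forall\xi\in\partial\phi(x). \tag{15}$$
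We write $\partial_z\phi(y,z)$ for the subdifferential of $\phi(y,\cdot)$ at $z$; it is the projection of $\partial\phi(y,z)$ onto $\mathbb R^r$. For $w\in\mathbb R^r$ put
$$\operatorname{gap}_\phi(y,z,w):=\phi(y,z)-\langle w,z\rangle-\min_{z'}\big(\phi(y,z')-\langle w,z'\rangle\big).$$
Let $\mathcal O(\beta,\varepsilon)$ be the set of triples $(\phi,y,w)$ for which there are $z\in\mathbb R^r$ and $\rho\in\,]0,1[$ such that
$$w\notin\partial_z\phi\big(\mathbb B((y,z),\rho)\big),\qquad\operatorname{gap}_\phi(y,z,w)<\varepsilon\rho^\beta. \tag{16}$$
This set is open in $\mathcal X\times\mathbb R^p\times\mathbb R^r$. Indeed, the gap is continuous, the ball is compact, and the subgradient inequality passes to uniform limits.

**Lemma 4.2** *Let $2<\beta<\beta_0$ and $\varepsilon>0$, and let $Y\subset\mathbb R^p$ be an open ball. The functions $\phi$ with the following property are dense in $\mathcal X$: for almost every $w\in\mathbb R^r$ there is $y\in Y$ with $(\phi,y,w)\in\mathcal O(\beta,\varepsilon)$.*

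*Proof* By (15), each element of $\mathcal X$ differs from $\frac12\|\cdot\|^2$ by a bounded Lipschitz function. After mollification and a convex combination with $\frac12\|\cdot\|^2$, it suffices to approximate a smooth $\phi\in\mathcal X$ with $\kappa I\preceq\nabla^2\phi\preceq\kappa^{-1}I$ for some $\kappa>0$. Constants below depend only on $\phi$, $Y$ and $\beta$.

Take $\pi$ and $T$ from Lemma 4.1, with $\eta$ small. For $t>0$ and $a\in\mathbb R^{p+r}$, put
$$\phi_a(x):=\phi(a)+\langle\nabla\phi(a),x-a\rangle+t^2\Big(3+\frac1\kappa+\pi\Big(\frac{x-a}t\Big)\Big).$$
The bounds on $\nabla^2\phi$ and $\pi$ give constants $K_0\ge2$ and $C$ such that
$$\phi_a>\phi\ \text{ on }\mathbb B(a,t),\qquad\phi_a<\phi\ \text{ outside }\mathbb B(a,K_0t),\qquad\phi_a\le\phi+Ct^2\ \text{ everywhere}.$$
The map $\Xi(y,z)=(y,\nabla_z\phi(y,z))$ is a Lipschitz bijection of $\mathbb R^{p+r}$. Choose an integer $K_1$ such that $\|\Xi(a)-\Xi(a')\|\ge K_1t$ implies $\|a-a'\|>2K_0t$.

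The set $\mathbb Z^r+T$ is a union of $K_1^r\,\#T$ translates of $K_1\mathbb Z^r$. Set $t=c_1(\#T)^{-1/p}$. If the constant $c_1$ is small, the ball concentric with $Y$ and of half its radius contains $K_1^r\,\#T$ points at mutual distances at least $K_1t$. Assign one of them to each translate. Let $\mathcal A$ consist of the points $\Xi^{-1}(y,t\theta)$, where $\theta$ runs through a translate and $y$ is the point assigned to that translate. The balls $\mathbb B(a,K_0t)$, $a\in\mathcal A$, are disjoint. Hence
$$\tilde\phi:=\max\Big\{\phi,\ \sup_{a\in\mathcal A}\phi_a\Big\}$$
belongs to $\mathcal X$, satisfies $0\le\tilde\phi-\phi\le Ct^2$, and equals $\phi_a$ near $\mathbb B(a,t)$. On this ball,
$$\nabla_z\tilde\phi(x)=\nabla_z\phi(a)+t\,\nabla_z\pi((x-a)/t).$$

By Lemma 4.1(i), almost every $w$ is different from all these values, for all $a\in\mathcal A$. Fix such a $w$. By Lemma 4.1(ii), there are $a\in\mathcal A$ and $x=(y,z)\in\mathbb B(a,t/2)$ with
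$$\|\nabla_z\tilde\phi(x)-w\|\le\delta:=\eta\,t\,(\#T)^{-\tau}\le C\eta\,t^{\beta-1}.$$
Note that $t\to0$ as $\eta\to0$. For small $\eta$ we thus have $y\in Y$ and $\delta\le t<1$, and the first condition in (16) holds for $\tilde\phi$ with $\rho=t/2$.

Let $\bar z$ minimize $\tilde\phi(y,\cdot)-\langle w,\cdot\rangle$. By convexity, $\operatorname{gap}_{\tilde\phi}(y,z,w)\le\delta\|z-\bar z\|$. Compare the minimum with the value at $(z+\bar z)/2$, using the strong convexity of $\phi$ and $0\le\tilde\phi-\phi\le Ct^2$. This gives
$$\tfrac\kappa8\|z-\bar z\|^2\le\tfrac12\delta\|z-\bar z\|+Ct^2 ,$$
so $\|z-\bar z\|\le Ct$. The gap is therefore at most $C\eta t^\beta$, which is less than $\varepsilon\rho^\beta$ for small $\eta$. Since $\tilde\phi\to\phi$ as $\eta\to0$, the proof is complete. □

**Theorem 4.2** *For all $m,n\ge1$ there are convex functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ with Lipschitz gradients, and a set $V\subset\mathbb R^n$ of positive measure, with the following property. For every $v\in V$ there is $\hat x\in W(v)$ such that*
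$$\hat x\notin\mathrm{LWSE}^\beta_{F_v},\qquad\forall\beta\in\,]0,\beta^*[.$$
*Consequently, $H_F$ is not subregular at $(\hat x,v)$ with any exponent $\nu<\beta^*-1$.*

*Proof* The last assertion follows from the first by Lemma 2.1. If $\mu=1$, take $f_i=\frac12\|\cdot\|^2$. Otherwise choose the triple (13) with $\beta_0=\beta^*$, taking $p=\mu-1$ when $k\le2$. In each case $m\ge p+1$ and $n\ge p+r$. Repeating an objective changes neither $W$ nor $\varphi_v$. Adding $\frac12\|x''\|^2$ to all objectives, for new variables $x''$, replaces $W(v)$ by $W(v)\times\{v''\}$. We may therefore assume that $m=p+1$ and $n=p+r$.

*Choice of the objectives.* Take $2<\beta_j\uparrow\beta_0$ and put $\mathcal O_j=\mathcal O(\beta_j,4^{-j})$ for $j\ge1$. For each $j$ and each open ball $Y$ with rational centre and radius, consider the function
$$\phi\mapsto\big|\{w\in[0,1]^r:\ (\phi,y,w)\in\mathcal O_j\text{ for some }y\in Y\}\big|.$$
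It is lower semicontinuous on $\mathcal X$, by the openness of $\mathcal O_j$ and Fatou's lemma. By Lemma 4.2 it attains its maximal value $1$ on a dense set, and hence on a dense $G_\delta$ set. Baire's theorem gives one $\phi\in\mathcal X$ at which all these functions equal $1$. Thus, for all $w$ in a set $\Omega\subset[0,1]^r$ of full measure, each set $\{y:(\phi,y,w)\in\mathcal O_j\}$ is open and dense.

Let $B$ be as in (15), and let
$$\psi(x):=\min_u\Big(\phi(u)+\tfrac12\|x-u\|^2\Big)$$
be the Moreau envelope of $\phi$, with minimizer $\operatorname{prox}(x)$. The function $\psi$ is convex, the maps $\operatorname{prox}$ and $\nabla\psi$ are $1$-Lipschitz, and $\nabla\psi(x)=x-\operatorname{prox}(x)\in\partial\phi(\operatorname{prox}(x))$; see [7]. Let $a_1,\dots,a_{p+1}\in\mathbb R^p$ be the vertices of a simplex containing $\mathbb B(0,2+2\sqrt B)$. Define
$$f_i(y,z):=\psi(y,z)+\langle a_i,y\rangle,\qquad V:=\{(v',w):\ \|v'\|\le1,\ w\in\Omega\}.$$
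Then
$$H_F(x)=\nabla\psi(x)+\operatorname{conv}(a_1,\dots,a_{p+1})\times\{0\}. \tag{17}$$

*Choice of the point.* Fix $v=(v',w)\in V$. By Baire's theorem there is $\bar y\in\mathbb B(0,1)$ with $(\phi,\bar y,w)\in\mathcal O_j$ for every $j$. Let $z_j$ and $\rho_j$ be as in (16). Put $x_j=(\bar y,z_j)$ and
$$\Delta_j:=\operatorname{gap}_\phi(\bar y,z_j,w)<4^{-j}\rho_j^{\beta_j}\le\rho_j^2/4 .$$
Since $\Delta_j\to0$, along a subsequence the points $z_j$ converge to a minimizer $\bar z$ of the coercive function $\phi(\bar y,\cdot)-\langle w,\cdot\rangle$. Let $\bar x=(\bar y,\bar z)$, and choose $\bar\xi=(\bar s,w)\in\partial\phi(\bar x)$. By (15), $\|\bar s\|\le1+2\sqrt B$. Define
$$\hat x:=\bar x+\bar\xi,\qquad\hat x_j:=x_j+\bar\xi .$$
Then $\hat x_j\to\hat x$ along the subsequence. Since $\nabla\psi(\hat x)=\bar\xi$, (17) shows that $\hat x\in W(v)$.

*Failure of the growth condition.* We have $\psi(\hat x)=\phi(\bar x)+\frac12\|\bar\xi\|^2$ and $\psi(\hat x_j)\le\phi(x_j)+\frac12\|\bar\xi\|^2$. The points $\hat x$ and $\hat x_j$ have the same $y$-component, so
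$$\varphi_v(\hat x,\hat x_j)=\psi(\hat x_j)-\psi(\hat x)-\langle w,z_j-\bar z\rangle\le\Delta_j. \tag{18}$$
The point $u_j=\operatorname{prox}(\hat x_j)$ minimizes the strongly convex function $u\mapsto\phi(u)-\langle\bar\xi,u\rangle+\frac12\|u-x_j\|^2$. Comparing with $u=x_j$, and using $\bar\xi\in\partial\phi(\bar x)$, we obtain
$$\|u_j-x_j\|^2\le\phi(x_j)-\phi(u_j)+\langle\bar\xi,u_j-x_j\rangle\le\Delta_j\le\rho_j^2/4 .$$
Hence $\operatorname{prox}$ maps $\mathbb B(\hat x_j,\rho_j/2)$ into $\mathbb B(x_j,\rho_j)$. By (16), $\nabla_z\psi\ne w$ on the former ball. By (17), it follows that $d(\hat x_j,W(v))\ge\rho_j/2$.

Let $0<\beta<\beta_0$. For large $j$ we have $\beta_j\ge\beta$, and (18) gives
$$\varphi_v(\hat x,\hat x_j)\le4^{-j}2^\beta\,d(\hat x_j,W(v))^\beta .$$
Thus (3) fails at $\hat x$ for every $\alpha>0$. □

*Remark 4.1* For $m,n\ge2$ we have $\beta^*\ge3$. Hence, in the order-two theorem [4, Theorem 4.1], the assumptions of metric regularity and strong monotonicity cannot be replaced by an almost-everywhere choice of the tilt, even if all the gradients are Lipschitz.

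## 5 Conclusions

For unconstrained problems with finite convex objectives, we have determined, for every number of objectives and variables, the critical order of weak sharp efficiency under almost every common tilt. A finite order is guaranteed exactly when there are at most four objectives or at most five variables. The same classification, with the orders lowered by one, describes the Hölder subregularity of the convex hull map at almost every value.

Two questions are not answered here. When $\beta^*$ is finite, our estimates do not decide whether the order $\beta^*$ itself holds almost everywhere; for one objective it does, by the Alexandrov–Mignot theorem. Also, our counterexamples are only shown to have Lipschitz gradients, and we do not know how the critical order for a common tilt decreases as the objectives become smoother.

## References

1. Bednarczuk, E.: Weak sharp efficiency and growth condition for vector-valued functions with applications. Optimization **53**, 455–474 (2004)
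2. Studniarski, M.: Weak sharp minima in multiobjective optimization. Control Cybern. **36**, 925–937 (2007)
3. Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM J. Control Optim. **31**, 1340–1359 (1993)
4. Bianchi, M., Kassay, G., Pini, R.: On a sufficient condition for weak sharp efficiency in multiobjective optimization. J. Optim. Theory Appl. **178**, 78–93 (2018)
5. Bianchi, M., Miglierina, E., Molho, E., Pini, R.: Some results on condition numbers in convex multiobjective optimization. Set-Valued Var. Anal. **21**, 47–65 (2013)
6. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
7. Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer, Berlin (1998)
8. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Am. Math. Soc. **139**, 2519–2527 (2011)
9. Ioffe, A.D.: A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. **335**, 882–901 (2007)
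10. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
11. Pham, T.S., Truong, X.D.H., Yao, J.C.: The global weak sharp minima with explicit exponents in polynomial vector optimization problems. Positivity **22**, 219–244 (2018)
12. Rocca, M.: Genericity of well-posed vector optimization problems. arXiv:2106.00361 (2021)
13. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
14. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
15. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
16. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
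17. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
18. Kaufman, R.: A singular map of a cube onto a square. J. Differ. Geom. **14**, 593–594 (1979)
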